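# Sharp Sensitivity Bounds for Survival under Persistent Confounding and Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally enhanced marginal sensitivity model (deMSM) limits the effects of an unmeasured confounder on one treatment and one outcome. We impose both constraints throughout a time-to-event study, where the same confounder may act on every treatment decision, on censoring and on the event hazard. For any number of periods and arbitrary time-varying covariates, we obtain the sharp bounds from an explicit recursion on quantile functions. In continuous time, a scalar differential equation gives two attainable survival curves that enclose every curve compatible with the data. These curves have closed forms in common cases and root-$n$ estimators. The one-period product formula of deMSM holds to first order over short follow-up, but is replaced by a minimum over long follow-up.

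## 1 Introduction

Consider a study that follows subjects until an event such as death. Let $D^1$ be the event time that a subject would have if kept on a given treatment strategy and never censored. This potential outcome is observed only for subjects who stay on the strategy and under observation until the event.

The survival curve of $D^1$ is usually estimated by the Kaplan–Meier method or the g-formula (Robins, 1986). Both assume that leaving is unrelated to prognosis given the measured history. The data cannot confirm this (Tsiatis, 1975), and the bounds available without assumptions are wide (Peterson, 1976). Following Cornfield et al. (1959), one therefore asks how strong an unmeasured factor must be to change the conclusion. Such a factor has to affect both treatment and outcome. For a single treatment decision, the deMSM of Zhang et al. (2025b) limits both effects and yields sharp bounds.

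Follow-up over time adds a difficulty. Each departure and each event changes the distribution of the unmeasured factor among those who remain (Vaupel et al., 1979). The choices that produce the worst case are thus coupled across all periods.

In this paper, we solve the coupled problem for an unmeasured confounder of arbitrary dimension and persistence. We show that

1. the sharp bounds, with time-varying treatments and covariates, come from a recursion that involves no optimization (Proposition 1);
2. in continuous time, one confounder attains the upper bound at all times and another attains the lower bound at all times (Proposition 2), with closed forms and limit distributions given in Propositions 3 and 4;
3. the reduction of deMSM to a model with only a treatment constraint, exact for one period, gives invalid bounds over time (Section 4).

## 2 Notations and related models

In period $k=1,\dots,K$ we observe covariates $X_k$, then $T_k\in\{0,1\}$, then $Y_k\in\{0,1\}$. Here $T_k=1$ means that the subject follows the strategy of interest and remains uncensored, and $Y_k=1$ means that the subject is still event-free. Data after the first $T_k=0$ may be missing. Write
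$$H_k=(X_1,\dots,X_k),\qquad R_k=\{T_j=Y_j=1\text{ for all }j<k\}.$$
The potential values under the strategy are $X_k^1$ and $Y_1^1\ge\dots\ge Y_K^1$. Consistency means that $X_k=X_k^1$ on $R_k$ and $Y_k=Y_k^1$ on $R_k\cap\{T_k=1\}$. All variables take values in standard Borel spaces.

The parameter of interest is
$$\mu^1=E\Big(\sum_{k=1}^K c_kY_k^1\Big),\qquad c_k\ge0. \tag{1}$$
It includes survival probabilities and restricted mean survival times. Contrasts of two strategies are treated in Supplement Section I. We assume that the observed probabilities
$$\pi_k=P(T_k=1\mid R_k,H_k),\qquad s_k=P(Y_k=1\mid R_k,H_k,T_k=1)$$
are positive.

Fix sensitivity parameters $0<\Lambda_1<1<\Lambda_2<\infty$ and $0<\Gamma_1<1<\Gamma_2<\infty$, and put
$$\tau=\frac{\Lambda_2-1}{\Lambda_2-\Lambda_1},\qquad \tau_\Gamma=\frac{\Gamma_2-1}{\Gamma_2-\Gamma_1}.$$
For one period, the marginal sensitivity model (MSM) of Tan (2006), in the form used by Dorn and Guo (2023), confines the density ratio of a confounder $U$ between the treatment groups to $[\Lambda_1,\Lambda_2]$. Zhang et al. (2025a) add a constraint on the outcome mean given $U$. In deMSM, the added constraint confines the outcome density ratio given $U$ to $[\Gamma_1,\Gamma_2]$. Zhang et al. (2025b) prove that the deMSM sharp bounds equal the MSM sharp bounds with the implied parameters
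$$
\begin{aligned}
\bar\Lambda_1&=1-\min\{(1-\Lambda_1)(1-\Gamma_1),\ (\Lambda_2-1)(\Gamma_2-1)\},\\
\bar\Lambda_2&=1+\min\{(1-\Lambda_1)(\Gamma_2-1),\ (\Lambda_2-1)(1-\Gamma_1)\}.
\end{aligned}\tag{2}
$$

For several periods, Tan (2023) expresses sharp bounds as convex programs under treatment constraints alone. Bruns-Smith (2021) constrains both the treatments and the state transitions, but assumes that the confounder is redrawn independently in each period. Sium (2026) multiplies bounding factors of the kind in Ding and VanderWeele (2016) across periods.

For survival outcomes, Baitairian et al. (2026) obtain MSM bounds when censoring does not depend on the unmeasured confounder. For dependent censoring, Slud and Rubinstein (1983) bound the ratio of the event hazards of censored and uncensored subjects, and Scharfstein and Robins (2002) specify how censoring depends on the event time. We know of no earlier sharp bounds that use both constraints for a persistent confounder.

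## 3 Proposed sensitivity model and bounds

### 3.1 Longitudinal deMSM

Let $U$ be an unmeasured variable, which may be an entire latent process. For each $k$, assume that
$$T_k\perp(Y_k^1,X_{k+1}^1,\dots,X_K^1,Y_K^1)\mid R_k,H_k,U, \tag{3}$$
and impose the two deMSM constraints among the subjects at risk:
$$\frac{dP(U\mid R_k,H_k,T_k=0)}{dP(U\mid R_k,H_k,T_k=1)}\in[\Lambda_1,\Lambda_2], \tag{4}$$
$$\frac{P(Y_k=y\mid R_k,H_k,T_k=1,U)}{P(Y_k=y\mid R_k,H_k,T_k=1)}\in[\Gamma_1,\Gamma_2],\qquad y=0,1. \tag{5}$$
A ratio that is undefined because $\pi_k=1$ or $s_k=1$ is ignored. The effect of $U$ on the measured covariates is unrestricted.

A distribution $Q$ of the full data, including $U$, is *allowed* if it satisfies (3)–(5) and reproduces the observed-data distribution. The sharp bounds $\mu^{1-}$ and $\mu^{1+}$ are the infimum and supremum of (1) over allowed distributions.

Let $\pi_k(U)$ and $s_k(U)$ be defined like $\pi_k$ and $s_k$, with $U$ added to the conditioning. By Bayes' rule, (4) and (5) are equivalent to
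$$
\begin{aligned}
\pi_k(U)&\in I_k=\Big[\frac{\pi_k}{\pi_k+(1-\pi_k)\Lambda_2},\ \frac{\pi_k}{\pi_k+(1-\pi_k)\Lambda_1}\Big],\\
s_k(U)&\in J_k=\big[\max\{\Gamma_1s_k,1-\Gamma_2(1-s_k)\},\ \min\{\Gamma_2s_k,1-\Gamma_1(1-s_k)\}\big].
\end{aligned}\tag{6}
$$
Proposition 1 uses only two properties of these subintervals of $(0,1]$. The ratios of their endpoints are bounded, and each is a single point or contains the observed probability in its interior. The sensitivity parameters may therefore also vary with $k$ and $H_k$.

### 3.2 Population sharp bounds

For a positive function $\rho$ on $(0,1)$, define
$$M_\rho(v)=\int_0^v\rho\Big/\int_0^1\rho.$$
If subjects carry a uniform rank and rank $v$ is retained with probability $\rho(v)$, then $M_\rho(v)$ is the new rank among those retained.

Given $H_k$, let $\sigma_k$ be the nondecreasing step function on $(0,1)$ whose values are the endpoints of $J_k$ and whose integral is $s_k$. Define $\rho_k^-$ in the same way from $I_k$ and $\pi_k$, and let $\rho_k^+(v)=\rho_k^-(1-v)$.

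Fix a sign and put $\bar q_K^\pm=0$. For $k=K,\dots,1$, define
$$q_k^\pm(H_k,v)=\sigma_k(v')\big\{c_k+\bar q_k^\pm\big(H_k,M_{\sigma_k}(v')\big)\big\},\qquad v'=M_{\rho_k^\pm}(v). \tag{7}$$
For $k<K$, $\bar q_k^\pm(H_k,\cdot)$ is the quantile function of $q_{k+1}^\pm(H_{k+1},V)$ given $(R_{k+1},H_k)$, where $V$ is an independent uniform variable. Each $q_k^\pm$ is nonnegative and nondecreasing in $v$.

We also define a dual recursion. Take bounded measurable functions $z_k(H_k)$ and $z_k'(H_k)$, start from $\psi_1(x)=\pm x$, and set
$$
\begin{aligned}
\tilde\psi_k(x)&=\max_{w:\ \pi_k/w\in I_k}\{w\psi_k(x)-z_k(w-1)\},\\
\psi_{k+1}(x)&=\max_{w:\ s_k/w\in J_k}\big\{w\tilde\psi_k\big(s_k(c_k+x)/w\big)-z_k'(w-1)\big\}.
\end{aligned}\tag{8}
$$

**Proposition 1 (Sharp bounds).** *The set of values of $\mu^1$ over allowed distributions is the interval $[\mu^{1-},\mu^{1+}]$, where*
$$\mu^{1\pm}=E\int_0^1q_1^\pm(X_1,v)\,dv. \tag{9}$$
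*Moreover,*
$$\pm\mu^{1\pm}=\min_{z,z'}\ E\Big\{\frac{1_{R_{K+1}}}{\prod_{k=1}^K\pi_ks_k}\,\psi_{K+1}(0)\Big\}. \tag{10}$$

All proofs are in Supplement Section II. We make three remarks.

First, the least favorable confounder ranks the subjects at risk by prognosis. Low ranks receive the largest permitted event probability. For the upper bound the high ranks are most likely to leave, and for the lower bound the low ranks are. Ranks are updated after every step, so a subject can move between the high-risk and low-risk groups as others drop out. With finitely many covariate histories, all the quantile functions are step functions and (7) requires only sorting.

Second, for $K=1$ and $c_1=1$, (9) gives
$$\mu^{1+}=E\big[s_1+(1-\pi_1)\min\{(\bar\Lambda_2-1)s_1,\ (1-\bar\Lambda_1)(1-s_1)\}\big].$$
This is the bound of Zhang et al. (2025b) for a binary outcome.

Third, every choice of $(z,z')$ in (10) gives a valid bound, so a misspecified model for these functions costs only sharpness. The first line of (8) is the transformation in Proposition 1 of Tan (2023). The second line accounts for both the outcome constraint and the selection caused by events. It preserves convexity and monotonicity, and this is why one ranking is least favorable at all steps together.

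### 3.3 Sharp survival curves in continuous time

Suppose now that treatment $T$ is chosen at baseline, with $\pi=P(T=1)>0$, and that follow-up covers $[0,t^*]$. Baseline covariates are suppressed: the bounds are computed conditionally on them and then averaged. For an arm of a randomized trial, put $\pi=1$.

Among the treated, let $\alpha$ and $\gamma$ be the observed cause-specific hazards of the event and of censoring. Their integrals $A$ and $G$ are assumed finite on $[0,t^*]$. The Kaplan–Meier estimator converges to $e^{-A(t)}$, and the target is $S(t)=P(D^1>t)$.

Assume that $D^1\perp T\mid U$, that (4) holds for $T$, and that the censoring time is independent of $D^1$ given $(T=1,U)$. Given $(T=1,U)$, let the event and censoring hazards be $\omega(t,U)\alpha(t)$ and $\lambda(t,U)\gamma(t)$, with
$$\omega(t,U)\in[\Gamma_1,\Gamma_2],\qquad\lambda(t,U)\in[\Lambda_1,\Lambda_2]. \tag{11}$$
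These constraints are the limits of (5) and (4) as the periods shrink. They bound hazard ratios, with no assumption of proportional hazards.

Define three step functions on $[0,1]$, each with integral one:
$$
\omega_0(p)=\begin{cases}\Gamma_2,&p<1-\tau_\Gamma,\\ \Gamma_1,&\text{otherwise},\end{cases}\qquad
\lambda^+(p)=\begin{cases}\Lambda_1,&p<\tau,\\ \Lambda_2,&\text{otherwise},\end{cases}\qquad
\lambda^-(p)=\begin{cases}\Lambda_2,&p<1-\tau,\\ \Lambda_1,&\text{otherwise}.\end{cases}
$$
Put $f(p)=\int_0^p(1-\omega_0)$ and $g^\pm(p)=\int_0^p(1-\lambda^\pm)$. These functions are piecewise linear, with one kink each, and vanish at $0$ and $1$. Hence
$$p_t^\pm(u)=u+\int_0^tf\{p_r^\pm(u)\}\,dA(r)+\int_0^tg^\pm\{p_r^\pm(u)\}\,dG(r) \tag{12}$$
has a unique solution in $[0,1]$ for each $u\in[0,1]$. Define
$$S^\pm(t)=\int_0^1\{\pi+(1-\pi)\lambda^\pm(u)\}\exp\Big[-\int_0^t\omega_0\{p_r^\pm(u)\}\,dA(r)\Big]du. \tag{13}$$

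**Proposition 2 (Sharp curves).** *Every allowed distribution satisfies $S^-(t)\le S(t)\le S^+(t)$ on $[0,t^*]$. For each sign, there is an allowed distribution with $S=S^\pm$ on all of $[0,t^*]$.*

Any parameter that is monotone in the survival curve on $[0,t^*]$ therefore attains its sharp bounds at $S^-$ and $S^+$. Examples are quantiles and restricted means.

### 3.4 Considerations in application

The curves often have a closed form. For $\theta>0$, let
$$\Psi_\theta(t)=e^{-\theta A(t)}\Big[1+\{\pi+(1-\pi)\Lambda_1\}(\theta-1)\int_0^te^{(\theta-1)A(r)-(1-\Lambda_1)G(r)}\,dA(r)\Big]. \tag{14}$$

**Proposition 3 (Closed forms).** *In all cases $\Psi_{\Gamma_2}\le S^-\le S^+\le\Psi_{\Gamma_1}$. If $\tau_\Gamma\le\tau$, then $S^-=\Psi_{\Gamma_2}$. If $(1-\tau)e^{(1-\Gamma_1)A(t)}\le\tau_\Gamma$, then $S^+(t)=\Psi_{\Gamma_1}(t)$.*

Take $\Lambda_2=\Lambda_1^{-1}=\Lambda$ and $\Gamma_2=\Gamma_1^{-1}=\Gamma$ with $\Lambda\ge\Gamma$. This includes the choice $\Lambda=\Gamma$ recommended by Zhang et al. (2025b). The lower closed form is then always sharp. Since $\log\Gamma\ge1-\Gamma^{-1}$, the upper closed form is sharp at least until the Kaplan–Meier curve falls to $e^{-1}$.

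Setting $\pi=1$ and $\Lambda_1=0$ in (14) gives the curves of Slud and Rubinstein (1983), and the censoring constraint narrows their bounds. For example, let $\pi=1$, $\alpha=\gamma=1$ and $t=1$, so that the Kaplan–Meier value is $0.368$.

| Assumption | Bounds on $S(1)$ |
|---|---|
| None (Peterson) | $[0.135,\ 0.568]$ |
| Hazard ratio in $[1/2,2]$ (Slud–Rubinstein) | $[0.271,\ 0.449]$ |
| Model (11) with $\Lambda=\Gamma=2$ | $[0.311,\ 0.415]$ |

For estimation, consider $n$ independent and identically distributed subjects without covariates. Let $\hat S^\pm$ be (13) evaluated at the sample proportion $\hat\pi$ and the linearly interpolated Nelson–Aalen estimators of $A$ and $G$.

**Proposition 4 (Estimation).** *For both signs, $\sup_{t\le t^*}|\hat S^\pm(t)-S^\pm(t)|=O_P(n^{-1/2})$. The process $\sqrt n(\hat S^--S^-)$ converges weakly in $C[0,t^*]$ to a centered Gaussian process. The same holds jointly with $\sqrt n(\hat S^+-S^+)$ if*
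$$f(1-\tau_\Gamma)\alpha(t)+g^+(1-\tau_\Gamma)\gamma(t)\ne0\quad\text{for almost every $t$ with }\alpha(t)>0. \tag{15}$$

Condition (15) fails only if $\gamma/\alpha$ equals one particular constant on a set of times of positive measure. We do not develop estimation with continuous covariates.

## 4 Implications about deMSM

In (2), the two strengths of the confounder combine as a product, symmetrically. The next result describes what happens to this product over time.

**Proposition 5 (From a product to a minimum).**

*(a) Let $\pi=1$ and $\epsilon=A(t)+G(t)$. As $\epsilon\to0$,*
$$e^{A(t)}S^+(t)=1+\{1-\bar\Lambda_1+O(\epsilon)\}\int_0^tG\,dA,$$
$$e^{A(t)}S^-(t)=1-\{\bar\Lambda_2-1+O(\epsilon)\}\int_0^tG\,dA.$$

*(b) Let $\alpha$ and $\gamma$ be positive constants. As $t\to\infty$,*
$$-t^{-1}\log S^+(t)\to\alpha-\min\{(1-\Gamma_1)\alpha,\ (\Lambda_2-1)\gamma\},$$
$$-t^{-1}\log S^-(t)\to\alpha+\min\{(\Gamma_2-1)\alpha,\ (1-\Lambda_1)\gamma\}.$$

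First, the implied parameters (2) govern the bias of the Kaplan–Meier curve over short follow-up. Over long follow-up the symmetry is lost. The two constraints together then restrict the decay rate no more than the better of them does alone.

Second, it is not valid to insert $(\bar\Lambda_1,\bar\Lambda_2)$ into a survival analysis that has only a treatment constraint. Take $\Lambda=\Gamma=2$ and no censoring. That analysis has $\bar\Lambda_1=3/4$ and asserts that $P(D^1>t\mid T=0)\ge\frac34e^{-A(t)}$. By Proposition 3, the sharp lower bound is $\frac12\{e^{-A(t)}+e^{-2A(t)}\}$. This is smaller as soon as observed survival falls below $1/2$.

Lastly, our solution uses the fact that each constrained step either keeps a subject in the risk set or removes the subject. It does not cover additional constraints on the covariate transitions, or a density ratio constraint on a continuous terminal outcome.

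---

# Supplementary Material

## I Additional bounds

Consider two strategies that differ in the first period, such as always treat and never treat. Their first adherence indicators are $T_1$ and $1-T_1$, with $0<\pi_1<1$. Impose the model on both strategies with the same $U$. The first treatment constraint is shared, so strategy 0 uses the interval $1-I_1$, or equivalently the baseline parameters $(\Lambda_2^{-1},\Lambda_1^{-1})$.

**Proposition S1 (Contrasts).** *The sharp bounds of $\mu^1-\mu^0$ are $\mu^{1-}-\mu^{0+}$ and $\mu^{1+}-\mu^{0-}$. In continuous time, one allowed distribution attains the whole upper curve for either strategy together with the whole lower curve for the other.*

This gives an exact Cornfield condition. An observed survival advantage at time $t$ can be explained away if and only if the lower curve for treatment is at most the upper curve for control at $t$.

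## II Proofs of main results

We fix one sign and omit it from the notation where possible. "Uniform" means uniform on $(0,1)$.

### II.1 Proof of Proposition 1

The objectives in (8) are convex in $w$: the first is linear and the second is the perspective of a convex function plus a linear term. The maxima are thus attained at endpoints. By induction, all $\psi_k$ and $\tilde\psi_k$ are convex and piecewise linear. They are nondecreasing for the sign $+$ and nonincreasing for the sign $-$.

**Validity of the dual bound.** Fix an allowed $Q$. Put $\eta_{K+1}=0$ and
$$\eta_k=E_Q\Big(\sum_{j\ge k}c_jY_j^1\,\Big|\,R_k,H_k,U\Big),\qquad\zeta_k=E_Q(\eta_{k+1}\mid R_{k+1},H_k,U).$$
By (3), we may add $T_k=1$ to the conditioning in $\eta_k$. Consistency and the monotonicity of the $Y_j^1$ then give
$$\eta_k=s_k(U)(c_k+\zeta_k). \tag{S1}$$

Fix $H_k$. Let $\nu,\nu',\nu''$ be the conditional laws of $U$ on $R_k$, $R_k\cap\{T_k=1\}$ and $R_{k+1}$ respectively. By Bayes' rule,
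$$w=\frac{d\nu}{d\nu'}=\frac{\pi_k}{\pi_k(U)},\qquad w'=\frac{d\nu'}{d\nu''}=\frac{s_k}{s_k(U)}.$$
These densities integrate to one and are feasible in (8). Therefore
$$
\begin{aligned}
\int\psi_k(\eta_k)\,d\nu
&=\int\{w\psi_k(\eta_k)-z_k(w-1)\}\,d\nu'\\
&\le\int\tilde\psi_k(\eta_k)\,d\nu'\\
&=\int\big\{w'\tilde\psi_k\big(s_k(c_k+\zeta_k)/w'\big)-z_k'(w'-1)\big\}\,d\nu''\\
&\le\int\psi_{k+1}(\zeta_k)\,d\nu''\\
&\le E_Q\{\psi_{k+1}(\eta_{k+1})\mid R_{k+1},H_k\}.
\end{aligned}\tag{S2}
$$
The last step is Jensen's inequality, which applies because the function $\psi_{k+1}$ depends on the data only through $H_k$.

Let $L_k=1_{R_k}/\prod_{j<k}\pi_js_j$. Since $P(R_{k+1}\mid R_k,H_k)=\pi_ks_k$, (S2) shows that $E_Q\{L_k\psi_k(\eta_k)\}$ is nondecreasing in $k$. Comparing $k=1$ with $k=K+1$ gives
$$\pm E_Q\Big(\sum_kc_kY_k^1\Big)\le E\{L_{K+1}\psi_{K+1}(0)\}. \tag{S3}$$

**Construction of $Q$.** We use the distributional transform (Rüschendorf, 2009). If $Z$ has distribution function $F$ and $\xi$ is an independent uniform variable, then $B=F(Z-)+\xi\{F(Z)-F(Z-)\}$ is uniform and $F^{-1}(B)=Z$ almost surely.

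For $k<K$, apply this to $Z=q_{k+1}(H_{k+1},V)$ given $(R_{k+1},H_k)$. Represent the conditional law of $(X_{k+1},V)$ given $(H_k,B)$ as the law of a measurable function $m_k(H_k,B,e)$ of a further uniform variable $e$. Whenever $B$ and $e$ are independent uniforms given $H_k$, the pair $(X,V)=m_k(H_k,B,e)$ then has two properties:

* $X$ has the observed law of $X_{k+1}$ given $(R_{k+1},H_k)$, and $V$ is an independent uniform variable;
* $q_{k+1}((H_k,X),V)=\bar q_k(H_k,B)$ almost surely.

Draw $X_1$ from its observed law. Independently, let $U=(V_1,e_1,\dots,e_{K-1})$ have independent uniform coordinates. Along the potential covariate history $H_k^1$, define
$$V_k'=M_{\rho_k}(V_k),\qquad V_k''=M_{\sigma_k}(V_k'),\qquad(X_{k+1}^1,V_{k+1})=m_k(H_k^1,V_k'',e_k).$$
Using fresh independent randomness for every draw, let $Y_k^1=1$ with probability $\sigma_k(V_k')$ if $Y_{k-1}^1=1$, where $Y_0^1=1$. On $R_k$, let $T_k=1$ with probability $\rho_k(V_k)$. After a subject leaves the risk set, draw any remaining observed data from their observed conditional law. Then (3) and (6) hold.

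Suppose that $V_k$ is uniform given $(R_k,H_k)$, as is true for $k=1$. Then $T_k=1$ has probability $\int\rho_k=\pi_k$, and $V_k'$ is uniform on that event. Next, $Y_k=1$ has probability $\int\sigma_k=s_k$, and $V_k''$ is uniform given $(R_{k+1},H_k)$. The coordinate $e_k$ has not yet been used. By the first property of $m_k$, $X_{k+1}$ has its observed law and $V_{k+1}$ is uniform given $(R_{k+1},H_{k+1})$. By induction, $Q$ is allowed.

The second property of $m_k$, together with (S1) and (7), gives by backward induction
$$\eta_k=q_k(H_k,V_k),\qquad\eta_{k+1}=\zeta_k=\bar q_k(H_k,V_k'')\ \text{ on }R_{k+1}. \tag{S4}$$
In particular, the value of (1) under $Q$ is the right side of (9).

**Equality in (S3).** For this $Q$, Jensen's inequality in (S2) is an equality by (S4). We choose $z_1,z_1',z_2,\dots$ in order so that the other two inequalities are equalities. Each choice is a threshold argument of Neyman–Pearson type, as used for one period by Zhang et al. (2025a). If the relevant interval is a single point, take the multiplier to be zero.

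Let $\beta$ be the jump point of $\rho_k$ and put $z_k=\psi_k\{q_k(H_k,\beta)\}$. The first objective in (8) is linear in $w$, with slope $\psi_k(\eta_k)-z_k$. For the sign $+$, this slope is nonnegative when $V_k>\beta$ and nonpositive when $V_k<\beta$. Hence $w=\pi_k/\rho_k^+(V_k)$ is a maximizer. For the sign $-$ the slopes are reversed, and $w=\pi_k/\rho_k^-(V_k)$ is a maximizer.

For the second objective, let $w_1<w_2$ be the extreme feasible values and put
$$\Delta(x)=w_2\tilde\psi_k\big(s_k(c_k+x)/w_2\big)-w_1\tilde\psi_k\big(s_k(c_k+x)/w_1\big).$$
For almost every $x\ge0$, convexity of $\tilde\psi_k$ gives
$$\Delta'(x)=s_k\big\{\tilde\psi_k'\big(s_k(c_k+x)/w_2\big)-\tilde\psi_k'\big(s_k(c_k+x)/w_1\big)\big\}\le0.$$
Let $\beta'$ be the jump point of $\sigma_k$, let $x_0=\bar q_k(H_k,M_{\sigma_k}(\beta'))$, and put $z_k'=\Delta(x_0)/(w_2-w_1)$. If $V_k'>\beta'$, then $\zeta_k\ge x_0$ and $w_1$ is a maximizer. If $V_k'<\beta'$, then $\zeta_k\le x_0$ and $w_2$ is a maximizer. In both cases this maximizer is $s_k/\sigma_k(V_k')$, as required.

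These multipliers are bounded and measurable. Equality holds in (S3), which proves (9) and (10). Finally, a mixture of the two extremal distributions is allowed once the mixing indicator is appended to $U$. Such mixtures attain every intermediate value. ∎

### II.2 Proof of Proposition 2

For an allowed distribution, let $\nu_t$ be the law of $U$ among treated subjects at risk at time $t$. Agreement with the observed hazards gives
$$\frac{d\nu_t}{d\nu_0}=\exp\Big\{\int_0^t(1-\omega)\,dA+\int_0^t(1-\lambda)\,dG\Big\}. \tag{S5}$$
It also gives $\int\omega(t,\cdot)\,d\nu_t=1$ for $dA$-almost every $t$, and $\int\lambda(t,\cdot)\,d\nu_t=1$ for $dG$-almost every $t$.

**Construction of $Q$.** Write $f[x,y]$ for the divided difference of $f$, taken to be the right derivative when $x=y$. Subtracting two solutions of (12) gives
$$p_t(u')-p_t(u)=(u'-u)\exp\Big\{\int_0^tf[p_r(u),p_r(u')]\,dA+\int_0^tg[p_r(u),p_r(u')]\,dG\Big\}. \tag{S6}$$
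Thus $p_t$ is an increasing bi-Lipschitz bijection of $[0,1]$. Letting $u'\downarrow u$ shows that its right derivative is
$$\partial_up_t(u)=e^{A(t)+G(t)}\exp\Big\{-\int_0^t\omega_0(p_r(u))\,dA-\int_0^t\lambda^\pm(p_r(u))\,dG\Big\}. \tag{S7}$$

Let $U$ be uniform given $T=1$ and have density $\lambda^\pm$ given $T=0$. Take $\omega(t,u)=\omega_0(p_t(u))$ and $\lambda(t,u)=\lambda^\pm(p_t(u))$, with the required conditional independences. Draw the observed data of untreated subjects from their observed law.

By (S7), a treated subject with $U=u$ is at risk at time $t$ with probability $e^{-A(t)-G(t)}\partial_up_t(u)$. Hence $p_t(U)$ is uniform among those at risk. Since $\omega_0$ and $\lambda^\pm$ integrate to one, the observed hazards are $\alpha$ and $\gamma$. This distribution is allowed, and its survival curve is (13) for every $t$.

**Validity of the bounds.** Fix an allowed distribution and a time $t$ with $A(t)>0$; the case $A(t)=0$ is trivial. Divide $[0,t]$ into $N$ intervals whose increments satisfy $\Delta A_k+\Delta G_k=h$, where $h=\{A(t)+G(t)\}/N$. Let $a_k(U)$ and $d_k(U)$ be the integrals of $\omega\,dA$ and $\lambda\,dG$ over the $k$th interval. All error terms below are uniform in $k$ and $U$.

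For large $N$, form an auxiliary discrete study with the same $(U,T)$ and no covariates. It starts with a period containing the baseline treatment and no events. Each of the next $N$ periods has adherence probability $1-d_k(U)$ and survival probability $1-a_k(U)$. These obey the interval constraints
$$d_k(U)\in[\Lambda_1\Delta G_k,\Lambda_2\Delta G_k],\qquad a_k(U)\in[\Gamma_1\Delta A_k,\Gamma_2\Delta A_k].$$
Since $\log(1-x)=-x+O(x^2)$, the final potential survival probability in this study is $S(t)+O(h)$.

For the same reason, the law of $U$ before either step of period $k$ has density $1+O(h)$ with respect to $\nu_r$, for every $r$ in the $k$th interval. The means of $d_k(U)$ and $a_k(U)$ under these laws are therefore $\{1+O(h)\}\Delta G_k$ and $\{1+O(h)\}\Delta A_k$.

Apply Proposition 1 to the auxiliary study with these intervals. Under its extremal distribution, the rank $u$ after the baseline step has density $\pi+(1-\pi)\lambda^\pm(u)$ in the whole population. By the preceding paragraph, the jump points of the nonconstant $\rho_k$ and $\sigma_k$ are within $O(h)$ of those of $\lambda^\pm$ and $\omega_0$. Expanding the rank maps gives
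$$M_{\sigma_k}\circ M_{\rho_k}(p)=p+f(p)\Delta A_k+g(p)\Delta G_k+O(h^2).$$
This is an Euler scheme for (12). As $f$ and $g$ are Lipschitz, the discrete Gronwall inequality shows that the ranks converge uniformly to $p_r(u)$.

The sets $\{r:p_r(u)=1-\tau_\Gamma\}$ are disjoint for distinct $u$, so all but countably many of them are $dA$-null. For each $u$ with a null set, the sum of the extremal event probabilities converges to $\int_0^t\omega_0(p_r(u))\,dA$. By dominated convergence, the discrete bounds converge to $S^\pm(t)$. Hence $S^-(t)\le S(t)\le S^+(t)$. ∎

### II.3 Proof of Proposition S1

The function $1-\rho_1^+$ is nondecreasing, takes the endpoint values of $1-I_1$, and has integral $1-\pi_1$. It is thus the function $\rho_1^-$ of strategy 0. The upper construction for strategy 1 and the lower construction for strategy 0 can therefore share $(X_1,V_1,T_1)$.

Generate their remaining randomness independently, and include both sets of variables $e_k$ in $U$. The first construction determines the observed data on $\{T_1=1\}$ and the second determines it on $\{T_1=0\}$. The combined distribution is allowed and attains both bounds. Reversing the signs gives the other pair.

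In continuous time, use the same baseline step. Start the two flows from $M_{\rho_1}(V_1)$ and $M_{1-\rho_1}(V_1)$, which are uniform in their respective arms. ∎

### II.4 Proof of Proposition 3

For an allowed distribution, let $W_0$ be the density of the marginal law of $U$ with respect to $\nu_0$. By (4) and (11),
$$W_t:=W_0\exp\Big\{\int_0^t(\lambda-1)\,dG\Big\}\ \ge\ \underline W_t:=\{\pi+(1-\pi)\Lambda_1\}e^{-(1-\Lambda_1)G(t)}.$$
Differentiate $S(t)=\int W_0\exp(-\int_0^t\omega\,dA)\,d\nu_0$ and use (S5). For every $\theta$, this gives
$$e^{\theta A(t)}S(t)=1+\int_0^te^{(\theta-1)A(r)}\Big\{\int(\theta-\omega)W_r\,d\nu_r\Big\}dA(r). \tag{S8}$$
The inner integral is at least $(\theta-1)\underline W_r$ for $\theta=\Gamma_2$, and at most $(\theta-1)\underline W_r$ for $\theta=\Gamma_1$. This proves the inequalities. Equality holds if $W_r=\underline W_r$ whenever $\omega(r,U)\ne\theta$.

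In the lower construction, ranks are nonincreasing in time. If $\omega(r,u)\ne\Gamma_2$ and $\tau_\Gamma\le\tau$, then $p_{r'}(u)\ge1-\tau_\Gamma\ge1-\tau$ for all $r'\le r$. Thus $\lambda^-=\Lambda_1$ along this path, including at baseline, and $W_r=\underline W_r$.

In the upper construction, $g^+\ge0$ gives $d(1-p)\le(1-\Gamma_1)(1-p)\,dA$. If $r\le t$ and $\omega(r,u)\ne\Gamma_1$, then $1-p_r(u)>\tau_\Gamma$. Under the stated condition, for all $r'\le r$,
$$1-p_{r'}(u)>\tau_\Gamma e^{-(1-\Gamma_1)A(t)}\ge1-\tau.$$
Thus $\lambda^+=\Lambda_1$ along the path, and again $W_r=\underline W_r$. ∎

### II.5 Proof of Proposition 4

The Nelson–Aalen estimators and $\hat\pi$ converge jointly at rate $n^{-1/2}$ to a continuous centered Gaussian limit (van der Vaart and Wellner, 1996, Section 3.9). Interpolation changes them by $O_P(n^{-1})$. By the functional delta method in the same section, a Hadamard differentiable map with continuous linear derivative carries this limit to a centered Gaussian limit.

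Formula (13) is affine in $\pi$. It therefore suffices to study it as a map of continuous nondecreasing $(A,G)$. We show that this map is locally Lipschitz in the supremum norm $\|\cdot\|$, and Hadamard differentiable under the stated conditions.

Let $A_n=A+\epsilon_n\xi_n$ and $G_n=G+\epsilon_n\chi_n$ be continuous, nondecreasing and zero at $0$, with $\epsilon_n\to0$ and $\xi_n,\chi_n$ uniformly bounded. An index $n$ marks quantities computed from $(A_n,G_n)$, and $C$ denotes constants. For continuous $\phi$ of bounded variation, integration by parts gives
$$\Big|\int_0^t\phi\,d\xi\Big|\le\{\|\phi\|+\mathrm{TV}(\phi)\}\|\xi\|. \tag{S9}$$
It also defines this integral for every continuous $\xi$ with $\xi(0)=0$.

**Lipschitz bound.** The quotient $\delta_n=\{p_t^n(u)-p_t(u)\}/\epsilon_n$ satisfies
$$\delta_n(t)=\int_0^t\delta_n\{f[p^n,p]\,dA+g[p^n,p]\,dG\}+\int_0^tf(p^n)\,d\xi_n+\int_0^tg(p^n)\,d\chi_n. \tag{S10}$$
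By (S9) and Gronwall's inequality, $|\delta_n|\le C$.

Define $b(t)$ by $p_t(b(t))=1-\tau_\Gamma$. By (12) and the bi-Lipschitz property (S6), $b$ and $b_n$ are continuous with variation at most $C$, and $\|b_n-b\|\le C\epsilon_n$.

With $w(u)=\pi+(1-\pi)\lambda^\pm(u)$, formula (13) reads
$$S^\pm(t)=e^{-\Gamma_1A(t)}\int_0^1w(u)e^{-(\Gamma_2-\Gamma_1)B_t(u)}du,\qquad B_t(u)=\int_0^t1\{u<b(r)\}\,dA(r). \tag{S11}$$
For bounded $\phi$ with primitive $\Phi(x)=\int_0^x\phi$, Fubini's theorem gives
$$\int_0^1\phi\,(B_t^n-B_t)\,du=\epsilon_n\int_0^t\Phi(b_n)\,d\xi_n+\int_0^t\{\Phi(b_n)-\Phi(b)\}\,dA. \tag{S12}$$
The right side is at most $C\epsilon_n\|\phi\|$ in absolute value. Hence $\sup_t\int|B_t^n-B_t|\,du\le C\epsilon_n$. With (S11), this proves the Lipschitz bound and the root-$n$ rate.

**Differentiability.** Suppose now that $(\xi_n,\chi_n)\to(\xi,\chi)$ uniformly. The time derivative of $p_t(u)$ vanishes almost everywhere on $\{t:p_t(u)=1-\tau_\Gamma\}$. For the upper bound, (15) therefore makes every level set of $b$ a $dA$-null set. For the lower bound this is automatic, because $f$ and $g^-$ are negative on $(0,1)$.

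We use one consequence of (S9). If $\phi_n\to\phi$ uniformly with uniformly bounded variation, then $\int_0^t\phi_n\,d\xi_n\to\int_0^t\phi\,d\xi$ uniformly in $t$. This follows by approximating $\xi$ uniformly by smooth functions.

Call $u$ *regular* if its trajectory spends $(dA+dG)$-null time at the kinks of $f$ and $g$. All but countably many $u$ are regular, so $b(t)$ is regular for $dA$-almost every $t$. At a regular $u$, (S6) shows that $p_t$ is differentiable.

If $u_n\to u$ with $u$ regular, the divided differences in (S10) converge boundedly and almost everywhere. By Gronwall's inequality, $\delta_n(\cdot,u_n)$ converges uniformly to the solution of
$$\delta(t,u)=\int_0^t\delta\{f'(p)\,dA+g'(p)\,dG\}+\int_0^tf(p)\,d\xi+\int_0^tg(p)\,d\chi.$$
Since $p_t(b_n(t))-p_t(b(t))=-\epsilon_n\delta_n(t,b_n(t))$, we obtain, boundedly and $dA$-almost everywhere,
$$\frac{b_n(t)-b(t)}{\epsilon_n}\to\dot b(t):=-\frac{\delta(t,b(t))}{\partial_up_t(b(t))}.$$

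The image of $dA_n$ under $r\mapsto(r,b_n(r))$ converges weakly to the image of $dA$ under $r\mapsto(r,b(r))$. Both marginals of the limit are atomless. Thus $B_t(u)$ is jointly continuous and $B_t^n(u)\to B_t(u)$ uniformly in $(t,u)$. Together with the $L^1$ bound, this gives $\sup_t\int(B_t^n-B_t)^2du=o(\epsilon_n)$.

We may therefore linearize the exponential in (S11). Apply (S12) with $\phi_t=we^{-(\Gamma_2-\Gamma_1)B_t}$. These functions are equicontinuous away from the single jump of $w$, which $b$ avoids $dA$-almost everywhere. The difference quotient of (S11) then converges, uniformly in $t$, to
$$-\Gamma_1\xi(t)S^\pm(t)-(\Gamma_2-\Gamma_1)e^{-\Gamma_1A(t)}\Big\{\int_0^t\Phi_t(b)\,d\xi+\int_0^t\phi_t(b)\,\dot b\,dA\Big\}.$$
This is a continuous linear function of $(\xi,\chi)$, as required. ∎

### II.6 Proof of Proposition 5

**Proof of (a).** Use (S8) with $\theta=1$ under the extremal distribution. The current rank $p$ is uniform under $\nu_r$, and it has moved by $O(\epsilon)$ since baseline. Outside a set of ranks of measure $O(\epsilon)$, it has not crossed the jump of $\lambda^\pm$, so that
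$$W_r=1+\{\lambda^\pm(p)-1\}G(r)+O(G(r)^2).$$
On the exceptional set, $W_r=1+O(G(r))$. Since $\int(1-\omega_0)=0$, the inner integral in (S8) equals $G(r)\{1-\int\omega_0\lambda^\pm+O(\epsilon)\}$. Direct integration gives $\int\omega_0\lambda^+=\bar\Lambda_1$ and $\int\omega_0\lambda^-=\bar\Lambda_2$.

**Proof of (b).** The outcome constraint gives
$$e^{-\Gamma_2\alpha t}\le S(t)\le e^{-\Gamma_1\alpha t}.$$
The identity $S(t)=e^{-A(t)}\int W_t\,d\nu_t$ and the other constraints give
$$\Lambda_1e^{-\{\alpha+(1-\Lambda_1)\gamma\}t}\le S(t)\le\Lambda_2e^{-\{\alpha-(\Lambda_2-1)\gamma\}t}.$$
It remains to show that the extremal curves reach the better of the two rates on each side.

For the upper flow, ranks above both kinks satisfy $1-p_t=(1-u)e^{\kappa t}$, where $\kappa=(1-\Gamma_1)\alpha-(\Lambda_2-1)\gamma$. A set of initial ranks of measure at least $ce^{-\max(\kappa,0)t}$, with $c>0$, stays there until time $t$ and has event hazard $\Gamma_1\alpha$. Hence
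$$S^+(t)\ge c\Lambda_1e^{-\{\Gamma_1\alpha+\max(\kappa,0)\}t},$$
which gives the first limit.

For the lower flow, ranks above both kinks satisfy $1-p_t=(1-u)e^{\kappa't}$, where $\kappa'=(1-\Gamma_1)\alpha+(1-\Lambda_1)\gamma$. Let $\vartheta(u)$ be the first time the rank is at or below the higher kink. For uniform $u$, $\vartheta$ is a mixture of a point mass at zero and an exponential law with rate $\kappa'$.

Between the kinks, the downward speed is bounded away from zero. The event hazard thus becomes $\Gamma_2\alpha$ permanently within a bounded time after $\vartheta$. Therefore
$$
\begin{aligned}
S^-(t)&\le C\int_0^1\exp\{-\Gamma_1\alpha\min(\vartheta,t)-\Gamma_2\alpha\max(t-\vartheta,0)\}\,du\\
&\le C'(1+t)\exp\{-t\min(\kappa'+\Gamma_1\alpha,\ \Gamma_2\alpha)\}.
\end{aligned}
$$
Since $\kappa'+\Gamma_1\alpha=\alpha+(1-\Lambda_1)\gamma$, the second limit follows. ∎
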